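# Sequential Minimax Games with a Turnover Budget: A Nonlinear Leland Limit and the Exact Threshold for Black–Scholes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the limit of the minimax option-pricing game when the hedger's total dollar turnover may not exceed $F_n$ on any path. The payoff is convex and $L$-Lipschitz with a linear asymptote, and positions are bounded by a fixed $B>L$. The adversary's returns may drift; they have vanishing size and conditional second moment at most $h_n^2\sim c/n$. If $h_nF_n\to b\in(0,\infty)$, the price converges to the solution of
$$V_\tau=(\tfrac12-V_b)\,s^2V_{ss}.$$
This is Leland's equation with the transaction cost replaced by the marginal value of the remaining budget. The limit equals the Black–Scholes price exactly when $b$ is at least the time integral of the peak dollar gamma. For a call with strike $K$, the critical turnover is asymptotically $K\sqrt{2n/\pi}$, whatever the spot and volatility. A relative shortfall $\delta\downarrow0$ costs a limiting premium $e^{-(\kappa+o(1))/\delta}$, with $\kappa$ explicit. The same methods give sharp constants for online learning with limited movement. For example, Cover's optimal regret for two experts is asymptotically attainable if and only if at least $(1-o(1))\sqrt{2n/\pi}$ expected switches are allowed.

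## 1. Introduction

Minimax theory derives the Black–Scholes price without a stochastic model. Abernethy, Frongillo and Wibisono (2012; AFW) obtained it as the limit of an $n$-step game against a variance-constrained adversary, and Abernethy et al. (2013) showed that the delta hedge attains it. Both let the hedger trade without limit, and AFW asked what remains true under a budget. How much trading does the Black–Scholes price require, and what is the price when less is available?

Anonymous (n.d.) studies budgets on *holdings*: $|\Delta_m|\le B$, or $\sum_m|\Delta_m|\le nB$, with $B$ below the payoff's asymptotic slope. The price then diverges like $e^{\Theta(\sqrt n)}$. That paper relates its aggregate budget to finite-fuel control and analyzes it through a constant Lagrange multiplier. In finite-fuel control (Karatzas, 1985), however, the scarce resource is the total *variation* of the control. We study this budget, which limits the amount traded.

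A multiplier turns a turnover budget into a proportional transaction cost, for which the scaling limit is known (Kusuoka, 1995). This does not give the right answer. The budget must hold on every path, so its multiplier has to move with the state of the game.

**Contributions.** Items 1–4 hold under Definition 2.1: a convex, non-affine, $L$-Lipschitz payoff with a linear asymptote, and a fixed position bound $B>L$.

1. **A finite nonlinear PDE limit** (Theorem 3.1). At turnover of order $\sqrt n$, the price converges to a uniquely characterized solution of $V_\tau=(\frac12-V_b)s^2V_{ss}$. The limit depends neither on $B$ nor on the jump bound.
2. **The exact threshold** (Theorem 4.3). For every such payoff we give a necessary and sufficient condition on $F_n$ for convergence to Black–Scholes.
3. **The exact premium exponent** (Theorem 4.4). For payoffs with one kink, the premium vanishes to infinite order at the threshold. We compute the constant in the exponent.
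4. **Failure of constant multipliers** (Corollary 4.5). The constant-multiplier dual has a gap on an interval of budgets. For a call it underestimates the threshold by a factor of at least two.
5. **Sharp regret–movement tradeoffs** (Theorems 5.1 and 5.2). The PDE gives the asymptotic minimax regret on an interval and for two experts. We obtain closed forms for Euclidean balls of dimension $d\ge2$, and for $N$ experts as $n\to\infty$ and then $N\to\infty$. To our knowledge, these tradeoffs were known only up to constant factors.

All proofs are in Appendix B.

## 2. Setup and the Shadow-Price Bridge

### 2.1. Sequential minimax game

We treat two cases together.

- The *geometric* case is option pricing: $I=(0,\infty)$, $\sigma(s)=s$, $z(s)=\log s$.
- The *arithmetic* case is online learning: $I=\mathbb R$, $\sigma(s)=1$, $z(s)=s$.

Thus $\sigma'$ is the constant $1$ or $0$.

**Definition 2.1** (Turnover-constrained game). Let $nh_n^2\to c>0$; AFW take $h_n=\sqrt{e^{c/n}-1}$. Let $h_n\le\zeta_n<1$ with $\zeta_n\to0$, and take $\zeta_n=h_n$ in the arithmetic case. Let $g:I\to\mathbb R$ be convex, $L$-Lipschitz and not affine, with
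$$C_g:=\int_I\sigma(K)\,g''(dK)<\infty .$$
This is automatic in the arithmetic case. In the geometric case it says that $g$ has a linear asymptote. Fix $B\in(L,\infty)$.

Start from $S_0=s$ and $\Delta_0=0$. At step $m$ the player chooses $\Delta_m\in[-B,B]$ as a Borel function of the past. The adversary then chooses the conditional law of $T_m$ from
$$\mathcal T_n=\{\nu\in\mathcal P([-\zeta_n,\zeta_n]):\ \mathbb E_\nu T^2\le h_n^2\},$$
and $S_m=S_{m-1}+\sigma(S_{m-1})T_m$. No zero-mean condition is imposed. On every path the player must obey
$$\sum_{m=1}^n\sigma(S_{m-1})\,|\Delta_m-\Delta_{m-1}|\le F. \tag{1}$$
The value is
$$V_n^F(s)=\inf_{\text{player}}\ \sup_{\text{adversary}}\ \mathbb E\Big[g(S_n)-\sum_{m=1}^n\Delta_m(S_m-S_{m-1})\Big].$$

### 2.2. Backward induction and two envelopes

**Definition 2.2** (Continuation value). The state consists of the number $k$ of remaining steps, the price $s$, the scaled budget $b\ge0$ and the holding $\Delta$. Set $W_n(0,s,b,\Delta)=g(s)$ and
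$$W_n(k,s,b,\Delta)=\min_{\Delta'}\max_{\nu\in\mathcal T_n}\mathbb E_\nu\big[W_n(k-1,s+\sigma(s)T,b-a,\Delta')-\Delta'\sigma(s)T\big]. \tag{2}$$
Here $a=h_n\sigma(s)|\Delta'-\Delta|$, and the minimum is over $|\Delta'|\le B$ with $a\le b$.

**Lemma 2.3** (Regularity of continuation values). *We have $V_n^F(s)=W_n(n,s,h_nF,0)$. Each $W_n(k,\cdot)$ is continuous, at least $g$, nonincreasing in $b$, and jointly convex in $(s,b,\sigma(s)\Delta)$.*

We measure time in units of variance. Let $X$ solve $dX=\sigma(X)\,dW$ with $X_0=s$, where $W$ is a Brownian motion. Then $U(\tau,s)=\mathbb E\,g(X_\tau)$ is the Black–Scholes (or Bachelier) price. With $\mathcal L=\sigma^2\partial_{ss}$, its *dollar gamma* is
$$\Gamma(\tau,s):=\mathcal LU=\int_I\frac1{\sqrt{2\pi\tau}}\exp\Big(-\frac{(z(s)-z(K)-\sigma'\tau/2)^2}{2\tau}\Big)\sigma(K)\,g''(dK). \tag{3}$$
Define
$$\gamma(\tau)=\max_s\Gamma(\tau,s),\qquad \beta(\tau,\theta)=\int_\theta^{\tau+\theta}\gamma(t)\,dt,\qquad b^*(\tau)=\beta(\tau,0).$$

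**Lemma 2.4** (Dollar gamma). *(a) $U(\tau,\cdot)$ is convex and $L$-Lipschitz, and $U_\tau=\Gamma/2>0$. (b) $\gamma$ is continuous, strictly decreasing, and at most $C_g/\sqrt{2\pi\tau}$. (c) Every derivative of $\Gamma$ in $(\tau,z)$ is bounded on $\{\tau\ge\theta\}$, for each $\theta>0$. (d) $\Gamma$ and $U-g$ tend to $0$ at both ends of $I$, locally uniformly in $\tau>0$.*

The following adversary is the shadow-price construction of Kusuoka (1995). It tends to repeat its last move.

**Lemma 2.5** (Shadow-price bridge). *Let $h>0$ and $\lambda\ge0$; in the geometric case assume $h<1$ and $\lambda h\le\frac12$. Fix $\xi_0\in\{\pm1\}$, and let $T_m=h\xi_m$, where $\xi_m\in\{\pm1\}$ and*
$$\mathbb E[\xi_m\mid\text{past}]=\frac{\lambda(\xi_{m-1}-\sigma'h)}{1+\lambda}.$$
*Then $M_m=S_m+\lambda h\sigma(S_m)\xi_m$ is a martingale. Its increments have conditional variance $\sigma(S_{m-1})^2h^2(1+2\lambda+O_\lambda(h))$, with no error term in the arithmetic case. Over $k$ steps, a strategy with $|\Delta_m|\le B$ and turnover $\mathrm{TO}$ has expected gain at most*
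$$\lambda h\,\mathbb E[\mathrm{TO}]+\lambda hB\big(\sigma(S_0)+\mathbb E\,\sigma(S_k)\big).$$

Let $Q=(0,\infty)\times I\times(0,\infty)$.

**Proposition 2.6** (Envelopes). *Suppose $(k_nh_n^2,s_n,b_n)\to(\tau,s,b)\in Q$ and $|\Delta^n|\le B$. Then every limit point $v\in[-\infty,\infty]$ of $W_n(k_n,s_n,b_n,\Delta^n)$ satisfies*
$$v\ge U((1+2\lambda)\tau,s)-\lambda b\quad\text{for all }\lambda\ge0, \tag{4}$$
$$v\le U(\tau+\theta,s)\quad\text{for all }\theta>0\text{ with }\beta(\tau,\theta)<b. \tag{5}$$

## 3. The PDE Limit Under Turnover Bounds

Consider the equation
$$V_\tau=\big(\tfrac12-V_b\big)\,\mathcal LV\quad\text{on }Q. \tag{6}$$
Solutions are meant in the viscosity sense, with $-V_b$ read as $\max(-V_b,0)$.

**Theorem 3.1** (Nonlinear Leland limit). *Under Definition 2.1, equation (6) has exactly one continuous solution $V$ that obeys the bounds (4) and (5) at every point. It is convex in $(s,b)$ and nonincreasing in $b$. If $h_nF_n\to b\in(0,\infty)$, then*
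$$V_n^{F_n}(s)\longrightarrow V(c,s,b).$$

*Remark 3.2* (Boundary values). The bounds (4) and (5) encode the boundary conditions. As $\tau\downarrow0$, $V\to g$. As $b\downarrow0$, $V\to\lim_{t\to\infty}U(t,\cdot)$. In the geometric case this last limit is the buy-and-hold price $g(0)+g'(\infty)s$, so turnover $o(\sqrt n)$ asymptotically does no better than a single trade.

## 4. Premium Bounds and the Exact Threshold

**Definition 4.1.** The *premium* is $\Phi=V-U\ge0$. The *scaled turnover of the delta hedge* is the random variable
$$A=\int_0^c\Gamma(c-t,X_t)\,dt\ \le\ b^*(c).$$

**Proposition 4.2** (Tail lower bound). *There are $C,\delta_0>0$, depending only on $g$ and $c$, such that for all $s\in I$, $b>0$ and $\delta\in(0,\delta_0)$,*
$$\Phi(c,s,b)\ge C^{-1}\delta^6\,\mathbb P(A>b+\delta).$$

**Theorem 4.3** (Exact threshold). *Under Definition 2.1, for every $s\in I$, we have $\Phi(c,s,b)=0$ if and only if $b\ge b^*(c)$. Consequently,*
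$$V_n^{F_n}(s)\to U(c,s)\quad\Longleftrightarrow\quad\liminf_{n}h_nF_n\ \ge\ \int_0^c\max_{x\in I}\Gamma(\tau,x)\,d\tau .$$

Suppose $g$ has *one kink*, meaning that $g''$ is a multiple of a point mass at some $K$. Then $b^*(c)=C_g\sqrt{2c/\pi}$, and the critical turnover is asymptotically $C_g\sqrt{2n/\pi}$. In the geometric case, a call or a put has $C_g=K$.

**Theorem 4.4** (Exact premium exponent). *Suppose $g$ has one kink, at $K$. Put*
$$u=\frac{z(s)-z(K)-\sigma'c/2}{\sqrt c},\qquad J(u)=\int_0^{|u|}\sqrt{1-e^{-t^2/2}}\,dt .$$
*Then*
$$\lim_{\delta\downarrow0}\ \delta\,\log\Phi\big(c,s,(1-\delta)b^*(c)\big)=-\frac{(\sqrt2+J(u))^2}{4}.$$

**Corollary 4.5** (Constant multipliers leave a gap). *For $b$ in the nonempty interval $[c\gamma(c),b^*(c))$ and every $s\in I$,*
$$\sup_{\lambda\ge0}\big[U((1+2\lambda)c,s)-\lambda b\big]=U(c,s)<V(c,s,b).$$
*If $g$ has one kink, then $c\gamma(c)=b^*(c)/2$.*

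## 5. Movement-Budget Regret

Let $R_d(n,F)$ be the minimax regret of $n$ rounds of online convex optimization on the Euclidean unit ball of $\mathbb R^d$, with $1$-Lipschitz losses. The learner is deterministic, starts from $x_0=0$, and must keep $\sum_m\|x_m-x_{m-1}\|\le F$.

Let $E_N(n,F)$ be the minimax expected regret for $N$ experts with oblivious losses in $[0,1]$. Here the learner is randomized, and its expected number of switches must be at most $F$ on every loss sequence.

**Theorem 5.1** (One dimension and two experts). *Let $r(b)=V(1,0,b)$, for $g=|\cdot|$ in the arithmetic case. If $F_n/\sqrt n\to b\in(0,\infty)$, then*
$$R_1(n,F_n)/\sqrt n\to r(b),\qquad E_2(n,F_n)/\sqrt n\to r(2b)/2 .$$
*The function $r$ has the following properties.*

1. *$r(b)\ge\sqrt{2/\pi}$, with equality exactly when $b\ge\sqrt{8/\pi}$.*
2. *$r\big((1-\delta)\sqrt{8/\pi}\big)-\sqrt{2/\pi}=\exp\big(-\frac{1+o(1)}{2\delta}\big)$ as $\delta\downarrow0$.*
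3. *$\frac1{2b}\le r(b)\le\frac1{2b}+\frac b2$.*

Thus Cover's (1966) two-expert regret $\sqrt{n/2\pi}$ requires an expected-switch budget twice as large as the regret itself.

In higher dimensions a constant multiplier is asymptotically exact. Define
$$\Psi(R,F)=\min_{0<x\le F}\Big(\frac{R^2}{2x}+\frac x2\Big)=\sup_{\lambda\ge0}\big(R\sqrt{1+2\lambda}-\lambda F\big).$$
This equals $R^2/(2F)+F/2$ for $F\le R$, and $R$ for $F\ge R$.

**Theorem 5.2** (Closed-form tradeoffs).

*(a) There is an absolute constant $C$ such that for all $d\ge2$, $n\ge1$ and $F\ge1$,*
$$\Big(1-\frac{C}{\min(F,\sqrt n)^{1/2}}\Big)\Psi(\sqrt n,F)\ \le\ R_d(n,F)\ \le\ \Psi(\sqrt n,F).$$

*(b) Let $m_N$ be the expected maximum of $N\ge2$ independent standard Gaussians. For every $b>0$,*
$$\Psi\Big(\frac{m_N}2,b\Big)\le\liminf_n\frac{E_N(n,b\sqrt n)}{\sqrt n}\le\limsup_n\frac{E_N(n,b\sqrt n)}{\sqrt n}\le\Psi\Big(\sqrt{\tfrac12\log N},\,b\Big).$$
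*The ratio of the outer terms tends to $1$ as $N\to\infty$, uniformly in $b$.*

**Related work.** Leland (1985) and Boyle and Vorst (1992) introduced volatility adjustments for proportional costs, and Kusuoka (1995) proved the corresponding superhedging limit. Dolinsky and Soner (2013) and Bank et al. (2016) extended it to nonlinear costs and volatility uncertainty. These works charge for trading, whereas (1) caps it on each path. Bound (4) is the Lagrangian consequence of Kusuoka's limit. The buy-and-hold boundary value parallels Soner et al. (1995). The divergence results of Anonymous (n.d.) concern $B<L$ and are consistent with our finite limit for $B>L$.

Altschuler and Talwar (2018) found the order of the minimax regret for experts under a hard switching budget, and Wang et al. (2021) did so for a Euclidean movement budget. Patel (2026) studies dynamic regret under a movement budget. Zhang et al. (2022) use a heat equation with enlarged diffusivity to handle a fixed switching cost.

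Our convergence proof uses the scheme of Barles and Souganidis (1991) with perturbed test functions in the manner of Evans (1989). The algorithms in Theorem 5.2 are the standard ones: lazy gradient descent, and exponential weights with coupled draws, as in Geulen et al. (2010). The matching lower bound in part (a) combines Lemma 2.5 with the orthogonal adversary of Abernethy et al. (2008).

We do not obtain a closed form for $r$ or a rate in Theorem 3.1, and we do not treat nonconvex payoffs.

## References

Abernethy, J., Bartlett, P. L., Rakhlin, A., and Tewari, A. Optimal strategies and minimax lower bounds for online convex games. *COLT*, 2008.

Abernethy, J., Frongillo, R., and Wibisono, A. Minimax option pricing meets Black–Scholes in the limit. *STOC*, 2012.

Abernethy, J., Bartlett, P. L., Frongillo, R., and Wibisono, A. How to hedge an option against an adversary: Black–Scholes pricing is minimax optimal. *NeurIPS*, 2013.

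Altschuler, J. and Talwar, K. Online learning over a finite action set with limited switching. *COLT*, 2018.

Anonymous. Sequential minimax games as stacked martingale optimal transport. Manuscript, n.d.

Bank, P., Dolinsky, Y., and Gökay, S. Super-replication with nonlinear transaction costs and volatility uncertainty. *Ann. Appl. Probab.* 26, 2016.

Barles, G. and Souganidis, P. E. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.* 4, 1991.

Bingham, N. H., Goldie, C. M., and Teugels, J. L. *Regular Variation*. Cambridge University Press, 1987.

Boyle, P. and Vorst, T. Option replication in discrete time with transaction costs. *J. Finance* 47, 1992.

Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Cover, T. M. Behavior of sequential predictors of binary sequences. Technical report, Stanford University, 1966.

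Crandall, M. G., Ishii, H., and Lions, P.-L. User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.* 27, 1992.

Cutkosky, A. Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*, 2020.

Dolinsky, Y. and Soner, H. M. Duality and convergence for binomial markets with friction. *Finance Stoch.* 17, 2013.

Evans, L. C. The perturbed test function method for viscosity solutions of nonlinear PDE. *Proc. Roy. Soc. Edinburgh A* 111, 1989.

Geulen, S., Vöcking, B., and Winkler, M. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.

Karatzas, I. Probabilistic aspects of finite-fuel stochastic control. *Proc. Natl. Acad. Sci.* 82, 1985.

Kusuoka, S. Limit theorem on option replication cost with transaction costs. *Ann. Appl. Probab.* 5, 1995.

Leland, H. E. Option pricing and replication with transactions costs. *J. Finance* 40, 1985.

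Patel, R. When is tracking affordable? A movement-budget feasibility threshold for dynamic regret. arXiv:2611.02812, 2026.

Soner, H. M., Shreve, S. E., and Cvitanić, J. There is no nontrivial hedging portfolio for option pricing with transaction costs. *Ann. Appl. Probab.* 5, 1995.

Wang, G., Wan, Y., Yang, T., and Zhang, L. Online convex optimization with continuous switching constraint. *NeurIPS*, 2021.

Zhang, Z., Cutkosky, A., and Paschalidis, I. Optimal comparator adaptive online learning with switching cost. *NeurIPS*, 2022.

## A. Notation

We write $h=h_n$, $\zeta=\zeta_n$ and $k=k_n$. Constants $C$ may change from line to line and never depend on $n$.

| Symbol | Meaning |
|---|---|
| $\tau=kh^2$, $b=hF$ | remaining variance and scaled budget |
| $U$, $V$, $\Phi$ | unconstrained price, constrained price, premium |
| $\Gamma$, $\gamma$ | dollar gamma and its maximum over prices |
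| $\beta(\tau,\theta)$ | scaled budget for delta hedging with extra variance $\theta$ |
| $b^*(\tau)$ | critical scaled budget |

## B. Full Proofs

### B.1. Bridge and envelopes (Lemmas 2.3–2.5 and Proposition 2.6)

*Proof of Lemma 2.3.* Put $p=\sigma(s)\Delta$. The player chooses $p'$ with $|p'|\le B\sigma(s)$ and $h|p'-p|\le b$. The gain is $p'T$, and the next state is
$$\big(s+\sigma(s)T,\ \ b-h|p'-p|,\ \ p'(1+\sigma'T)\big).$$
The feasible $p'$ form a nonempty compact interval with continuous endpoints, and $\mathcal T_n$ is weakly compact. Berge's theorem gives continuity and Borel optimal selections for both sides. Backward induction then identifies (2) with the game value.

Monotonicity in $b$ follows by induction, and playing $T=0$ gives $W_n\ge g$.

For fixed $T$, the first and third coordinates of the next state are affine in $(s,p')$, and the second is concave in $(b,p,p')$. By induction and monotonicity in $b$, the integrand of (2) is jointly convex. Convexity is preserved by expectation, maximization, and partial minimization over a convex constraint set. ∎

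*Proof of Lemma 2.4.* Part (a) is standard. Parts (c) and (d), and the continuity and bound in (b), follow from (3), the identity $U-g=\frac12\int_0^\tau\Gamma$, and dominated convergence. Finally, $\Gamma(\tau+t,\cdot)$ is a Gaussian average of the nonconstant continuous function $\Gamma(\tau,\cdot)$, and it attains its maximum. Hence $\gamma(\tau+t)<\gamma(\tau)$. ∎

*Proof of Lemma 2.5.* Since $\sigma(S_m)=\sigma(S_{m-1})(1+\sigma'h\xi_m)$,
$$M_m-M_{m-1}=h\sigma(S_{m-1})\big[(1+\lambda)\xi_m-\lambda(\xi_{m-1}-\sigma'h)\big].$$
The bracket has conditional mean zero and conditional variance $(1+\lambda)^2-\lambda^2(\xi_{m-1}-\sigma'h)^2$. With $Z=M-S$, summation by parts gives
$$\sum_{m=1}^k\Delta_m(S_m-S_{m-1})=\sum_{m=1}^k\Delta_m(M_m-M_{m-1})+\Delta_1Z_0-\Delta_kZ_k+\sum_{m=1}^{k-1}(\Delta_{m+1}-\Delta_m)Z_m .$$
Take expectations and use $|Z_m|=\lambda h\sigma(S_m)$. ∎

*Proof of Proposition 2.6.* Fix $\theta>0$. By Lemma 2.4(c), the functions
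$$\sigma^3U_{sss}=\Gamma_z-2\sigma'\Gamma,\qquad \sigma U_{s\tau}=\Gamma_z/2,\qquad U_{\tau\tau}=\Gamma_\tau/2$$
are bounded on $\{\tau\ge\theta\}$. The Taylor remainders below are therefore uniform over $I$.

*Lower bound.* Use the adversary of Lemma 2.5. Since $\mathbb E\sigma(S_k)\le2\,\mathbb E\sigma(M_k)=2\sigma(M_0)$, the player's expected gain is at most $\lambda b_n+O(h)$. For the same reason, $\mathbb E|g(S_k)-g(M_k)|=O(h)$.

By Taylor's formula, $U(\theta+(1+2\lambda)(k-m)h^2,M_m)$ has conditional drift $O(h^3)$ per step. Also $g\ge U(\theta,\cdot)-b^*(\theta)/2$. Hence
$$v\ge U(\theta+(1+2\lambda)\tau,s)-b^*(\theta)/2-\lambda b .$$
Let $\theta\downarrow0$. For $\lambda=0$, this argument uses no bound on the budget.

*Upper bound.* Fix $b'\in(\beta(\tau,\theta),b)$. Put $t_m=\theta+(k-m)h^2$, and plan to hold $\Delta_{m+1}=U_s(t_m,S_m)\in[-L,L]$. Then
$$U(t_m,S_m)-U(t_{m-1},S_{m-1})-\Delta_m(S_m-S_{m-1})=\tfrac12\Gamma(t_{m-1},S_{m-1})(T_m^2-h^2)+O\big(\zeta(T_m^2+h^2)\big).$$
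The right side has conditional mean at most $C\zeta h^2$, whatever the drift. Moreover,
$$\sigma(S_m)|\Delta_{m+1}-\Delta_m|\le(\gamma(t_{m-1})+C\zeta)|T_m|+Ch^2 .$$
So the plan spends scaled budget at most
$$O(h)+h\sum_m(\gamma(t_{m-1})+C\zeta)|T_m|.$$
If $\zeta=h$, this is below $b'$ on every path for large $n$. Since $g\le U(\theta,\cdot)$, this proves (5) in that case.

Otherwise we are in the geometric case. Since $\mathbb E[|T_m|\mid\text{past}]\le h$, the last display has compensator at most $\beta(\tau,\theta)+o(1)$, and its martingale part has variance $O(h^2)$. The plan therefore exceeds $b'$ with probability $o(1)$, uniformly over adversaries.

At the first trade that would exceed $b'$, move instead to the position $\ell=g'(\infty)$ and hold it. For large $n$ this is not the initial trade. Each function $U(t,x)-\ell x$, $t\ge0$, is convex and nonincreasing in $x$, with values in $[g(0)-C_g,g(0)]$. Hence $x(\ell-U_s(t,x))\le C_g$. The replacement trade thus has size at most $2C_g$, which is affordable for large $n$. If it is made at price $S_m$, the remaining loss is
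$$g(S_k)-\ell(S_k-S_m)\le g(0)+\ell S_m\le U(t_m,S_m)+C_g .$$
By optional stopping, the expected loss is at most $U(t_0,s_n)+o(1)$. ∎

### B.2. The PDE limit (Theorem 3.1)

We use the parabolic comparison principle (Crandall et al., 1992, Theorem 8.2 and its proof) in the following form. Let $G(p,X)$ be continuous and nondecreasing in the matrix $X$. If an upper semicontinuous subsolution of $u_\tau=G(Du,D^2u)$ lies below a lower semicontinuous supersolution on the parabolic boundary of a bounded cylinder, then it does so throughout the cylinder.

This applies to (6) in the variables $(z,b)$, because $\mathcal L=\partial_{zz}-\sigma'\partial_z$. Our boundary data are discontinuous at $\tau=b=0$, so we first compare with a shift.

**Lemma B.1** (Shifted comparison). *Let $u$ be an upper semicontinuous subsolution of (6) obeying (5). Let $v$ be a lower semicontinuous supersolution obeying (4). Then $u(\tau,s,b+\varepsilon)\le v(\tau+\varepsilon,s,b)$ on $Q$, for every $\varepsilon>0$.*

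*Proof.* Denote the shifted functions by $\tilde u$ and $\tilde v$, and fix $\bar\tau,\eta>0$. Choose $\theta$ with $\beta(\bar\tau,\theta)<\varepsilon$. For $\tau\le\bar\tau$,
$$\tilde u\le U(\bar\tau+\theta,\cdot),\qquad \tilde v\ge U(\tau+\varepsilon,\cdot)\ge g .$$
We check that $\tilde u\le\tilde v+\eta$ near each part of the boundary.

- Near the ends of $I$, this follows from Lemma 2.4(d).
- For small $\tau$, and also for $b\ge b^*(\bar\tau)$, we have $\beta(\tau,\varepsilon)<b+\varepsilon$. So $\tilde u\le U(\tau+\varepsilon,\cdot)\le\tilde v$.
- Choose $\lambda>0$ with $(1+2\lambda)\varepsilon\ge\bar\tau+\theta$. For $b\le\eta/\lambda$, (4) gives $\tilde v\ge U(\bar\tau+\theta,\cdot)-\eta$.

Apply the comparison principle on large boxes and let $\eta\downarrow0$. ∎

*Proof of Theorem 3.1.* Let $\overline V(\tau,s,b)$ and $\underline V(\tau,s,b)$ be the largest and smallest limit points in Proposition 2.6, over all approximating sequences. They are finite and obey (4) and (5). They are upper and lower semicontinuous, respectively, and nonincreasing in $b$.

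The function $\overline V$ is convex in $(s,b)$. Indeed, for fixed $\Delta$ the map $(s,b)\mapsto(s,b,\sigma(s)\Delta)$ is affine, so $W_n(k,\cdot,\cdot,\Delta)$ is convex, and this passes to the upper limit. Since $\overline V-g$ is nonnegative and vanishes at both ends of $I$, convexity also makes $\overline V$ $L$-Lipschitz in $s$.

*Step 1: $\overline V$ is a subsolution.* Let $\varphi$ be smooth, and let $\overline V-\varphi$ have a strict local maximum at $P$. At $P$ we have $\mathcal L\varphi\ge0$, $\varphi_b\le0$ and $|\varphi_s|\le L$.

Fix $\lambda>-\varphi_b(P)$. Choose $\varepsilon>0$ and a small compact neighborhood of $P$ on which $-\varphi_b\le\lambda-\varepsilon$ and $|\varphi_s|<B$. Define
$$\varphi_n(\tau,s,b,\Delta)=\varphi(\tau,s,b)+\lambda h\sigma(s)\,|\Delta-\varphi_s(\tau,s,b)| .$$
Maximize $W_n-\varphi_n$ over this neighborhood, with $\tau=kh^2$ and $|\Delta|\le B$. Since $\varphi_n-\varphi=O(h)$, along a subsequence the maximizers $(P_n,\Delta^n)$ satisfy $P_n=(\tau_n,s_n,b_n)\to P$.

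In (2), take $\Delta'=\varphi_s(P_n)$, at cost $a=O(h)$. Write $s'=s_n+\sigma(s_n)T$. For large $n$ all successor states lie in the neighborhood, so maximality gives
$$\varphi(P_n)+\lambda a\le\max_{\nu\in\mathcal T_n}\mathbb E_\nu\big[\varphi_n(\tau_n-h^2,s',b_n-a,\Delta')-\Delta'(s'-s_n)\big]. \tag{7}$$
With derivatives evaluated at $P$,
$$\varphi(\tau_n-h^2,s',b_n-a)-\Delta'(s'-s_n)\le\varphi(P_n)+(\lambda-\varepsilon)a-\varphi_\tau h^2+\tfrac12\mathcal L\varphi\,T^2+o(h^2+T^2).$$
The second term of $\varphi_n$ on the right of (7) is at most
$$\lambda h(\mathcal L\varphi+o(1))|T|+O(h^3)+O(ha).$$
The $O(ha)$ term is absorbed by $\varepsilon a$. Since $\mathbb E_\nu T^2\le h^2$ and $\mathbb E_\nu|T|\le h$, inequality (7) yields $\varphi_\tau\le(\frac12+\lambda)\mathcal L\varphi$ at $P$. Let $\lambda\downarrow-\varphi_b(P)$.

*Step 2: $\underline V$ is a supersolution.* Let $\underline V-\varphi$ have a strict local minimum at $P$. Then $\varphi_b(P)\le0$. If $\varphi_b(P)<0$, fix $0<\lambda<-\varphi_b(P)$. Otherwise put $\lambda=0$. For $\xi\in\{\pm1\}$, set $M=s+\lambda h\sigma(s)\xi$ and
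$$\varphi_n(\tau,s,b,\Delta,\xi)=\varphi(\tau,M,b)-\Delta(M-s).$$
Again $\varphi_n-\varphi=O(h)$. Minimize $W_n-\varphi_n$ near $P$, over $\Delta$ and $\xi$ as well. Along a subsequence the minimizers satisfy $P_n\to P$.

Let $\Delta'$ be optimal in (2), at cost $a=O(h)$. Reply with one step of the adversary of Lemma 2.5, taking $M$ to $M'$. Minimality and $\mathbb EM'=M$ give
$$\varphi(\tau_n,M,b_n)-\Delta^n(M-s_n)\ge\mathbb E\,\varphi(\tau_n-h^2,M',b_n-a)-\Delta'(M-s_n).$$
Now $|(\Delta'-\Delta^n)(M-s_n)|=\lambda a$. If $\lambda>0$, then $-\varphi_b\ge\lambda$ near $P$, and hence
$$\varphi(\tau_n,M,b_n)\ge\mathbb E\,\varphi(\tau_n-h^2,M',b_n). \tag{8}$$
If $\lambda=0$, we reach (8) by first replacing $b_n-a$ with $b_n$ in (2), which can only decrease $W_n$.

Expanding (8) with the variance from Lemma 2.5 gives $\varphi_\tau\ge(\frac12+\lambda)\mathcal L\varphi$ at $P$. Let $\lambda\uparrow-\varphi_b(P)$.

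*Step 3: a symmetry removes the shift.* For $q>1$, define
$$u_q(\tau,s,b)=\overline V(q\tau,s,qb)-\tfrac12(q-1)b .$$
Under this transformation of a test function, both $\varphi_\tau$ and $\frac12-\varphi_b$ are multiplied by $q$, and the condition $\varphi_b\le0$ is preserved. So $u_q$ is a subsolution.

It also obeys (5). If $\beta(\tau,\theta)<b$, then $\beta(q\tau,\theta)\le q\beta(\tau,\theta)<qb$, because $\gamma$ decreases. Therefore
$$\overline V(q\tau,s,qb)\le U(q\tau+\theta,s)\le U(\tau+\theta,s)+\tfrac12\big[\beta(q\tau,\theta)-\beta(\tau,\theta)\big]\le U(\tau+\theta,s)+\tfrac12(q-1)b .$$

Apply Lemma B.1 to $u_q$ and $\underline V$ at time $\tau-\varepsilon$, with $q=\tau/(\tau-\varepsilon)$:
$$\overline V\big(\tau,s,q(b+\varepsilon)\big)-\tfrac12(q-1)(b+\varepsilon)\le\underline V(\tau,s,b).$$
Let $\varepsilon\downarrow0$. Since $\overline V$ is convex in $b$, it is continuous in $b$, and we obtain $\overline V\le\underline V$. Thus $V:=\overline V=\underline V$ is a continuous solution and $W_n\to V$. Uniqueness follows from Lemma B.1 by letting $\varepsilon\downarrow0$. ∎

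### B.3. The threshold (Proposition 4.2, Theorem 4.3 and Corollary 4.5)

Use the coordinate $y=z(s)-\sigma'\tau/2$. In it, $\Gamma$ solves the heat equation, and $(c-t,X_t)$ becomes $(c-t,Y_t)$ for a standard Brownian motion $Y$. Equation (6) for $V=U+\Phi$ becomes $\mathcal N[\Phi]=0$. For functions with $\psi_b\le0$, the operator is
$$\mathcal N[\psi]=\psi_\tau-\tfrac12\psi_{yy}+\psi_b\,\big(\Gamma+\psi_{yy}-\sigma'\psi_y\big). \tag{9}$$

*Proof of Proposition 4.2.* For small $\delta$, $\tau\in[\delta^2,c]$ and $b\ge0$, put
$$\psi(\tau,y,b)=\eta\,\mathbb E\Big[\Big(\int_{\delta^2}^{\tau}\big(\Gamma(t,y+W_{\tau-t})-\delta\big)\,dt-b\Big)_+^3\Big],\qquad\eta=\frac{\delta^3}{C_1},$$
where $C_1$ is large and depends only on $g$ and $c$.

*Subsolution property.* Differentiation under the expectation shows that $\psi$ is $C^2$ in $(y,b)$, with $\psi_b\le0$. The Feynman–Kac formula gives
$$\psi_\tau=\tfrac12\psi_{yy}-(\Gamma-\delta)\psi_b .$$
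The positive part is at most $b^*(c)$, and $|\Gamma_y|+|\Gamma_{yy}|\le Ct^{-3/2}$ for $t\le c$. Hence $|\psi_y|+|\psi_{yy}|\le C\eta\delta^{-2}\le\delta$. It follows that
$$\mathcal N[\psi]=\psi_b(\delta+\psi_{yy}-\sigma'\psi_y)\le0 .$$

*Boundary behavior.* We have $\psi=0$ if $\tau=\delta^2$ or $b\ge b^*(c)$. Since $\Gamma$ solves the heat equation,
$$\psi\le\eta\,b^*(c)^2\,\tau\,\Gamma(\tau,y).$$
In particular, $\psi\to0$ uniformly as $|y|\to\infty$.

Expanding the square in (3) shows that $\tau\Gamma(\tau,s)\le C\,\Gamma(t,s)$ whenever $\tau\le c\le t\le2c$. For large $C_1$ we therefore have $\psi\le U(2c,s)-U(c,s)$. Applying (4) with $(1+2\lambda)\delta^2=2c$ gives $\Phi\ge\psi-\lambda b$, which controls small $b$.

*Comparison.* Suppose $\Phi-\psi+\varepsilon/(c-\tau)$ is negative somewhere. By the boundary estimates, it attains its minimum at an interior point. There the supersolution property gives $\mathcal N[\psi]\ge\varepsilon/(c-\tau)^2$, a contradiction. So $\Phi\ge\psi$, including at $\tau=c$ by continuity.

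At $\tau=c$, the integral in $\psi$ is at least $A-b^*(\delta^2)-c\delta\ge A-C\delta$. Thus
$$\Phi(c,s,b)\ge\eta\,\delta^3\,\mathbb P\big(A>b+(C+1)\delta\big).$$
Rescaling $\delta$ finishes the proof. ∎

*Proof of Theorem 4.3.* If $b\ge b^*(c)$, then (5) applies for every $\theta>0$, so $\Phi=0$.

Let $b<b^*(c)$. For small $\tau_0$, the function $\Gamma$ is uniformly continuous on $[\tau_0,c]\times\mathbb R$. Take a step function of near-maximizers of $\Gamma(\tau,\cdot)$, and join its steps and the starting point by fast transitions. This gives a continuous path from $Y_0$ along which $\int_0^c\Gamma>b+2\delta$, for some $\delta\in(0,\delta_0)$. The integral is continuous in the path by dominated convergence, and Wiener measure has full support. Hence $\mathbb P(A>b+\delta)>0$, and Proposition 4.2 gives $\Phi>0$.

The statement about $V_n^{F_n}$ follows from Theorem 3.1, monotonicity in $F$ and continuity of $V$. We also use that $\liminf_nV_n^{F_n}\ge U(c,s)$ for every sequence of budgets, as noted in the proof of (4). ∎

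*Proof of Corollary 4.5.* We have
$$U((1+2\lambda)c,s)-U(c,s)=\tfrac12\int_c^{(1+2\lambda)c}\Gamma(t,s)\,dt\le\lambda c\,\gamma(c).$$
This gives the equality, and Theorem 4.3 gives the strict inequality. The interval is nonempty because $\gamma$ is strictly decreasing. For one kink, $\gamma(\tau)=C_g/\sqrt{2\pi\tau}$. ∎

### B.4. The premium exponent (Theorem 4.4)

Translate $y$ so that $\Gamma=\gamma(\tau)e^{-y^2/2\tau}$. The starting point is then $y_0=u\sqrt c$. Define
$$\rho^0(\tau,y)=\sqrt{b^*(\tau)}\,J(y/\sqrt\tau),\qquad\omega(\tau)=\sqrt{\gamma(\tau)/\tau}.$$
The function $\rho^0$ is smooth for $\tau>0$. Since $b^*(\tau)=2\tau\gamma(\tau)$,
$$(\rho^0_y)^2=2(\gamma-\Gamma)\le\omega^2y^2,\qquad\rho^0_{yy}(\tau,0)=\omega(\tau).$$
Put
$$\Lambda=\rho^0(c,y_0)+\frac12\int_0^c\omega=\sqrt{b^*(c)}\,\big(J(u)+\sqrt2\big).$$
Write $\Phi_\varepsilon=\Phi(c,s,b^*(c)-\varepsilon)$. We must show that $\varepsilon\log\Phi_\varepsilon\to-\Lambda^2/4$.

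*Step 1: a crude bound.* Fix a small $\tau_0>0$, and let $e=b^*(\tau)-b$ be the deficit. For $e>0$, choose $\theta$ with $b^*(\theta)=2e$, so that $\theta=O(e^2)$. For $\tau\in[\tau_0,c]$ and small $e$,
$$\beta(\tau,\theta)\le b^*(\tau)+\gamma(\tau_0)\theta-2e<b .$$
Then (5) gives $\Phi\le\gamma(\tau_0)\theta/2$. Hence there is $e_0\in(0,b^*(\tau_0))$ such that
$$\Phi\le e/4\quad\text{for }\tau\in[\tau_0,c],\ 0\le e\le e_0. \tag{10}$$

*Step 2: a supersolution.* Fix a small $\alpha>0$ and two smooth cutoffs:

- $\chi:[\tau_0,c]\to[0,1]$, with $\chi(\tau_0)=0$ and $\chi=1$ on $[2\tau_0,c]$;
- $f$, with $0\le f'\le1$, eventually constant, and $f(x)=x$ on $[0,\rho^0(c,y_0)+1]$.

Set
$$\rho=(1-\alpha)\chi(\tau)f(\rho^0),\qquad\kappa(\tau)=\int_{\tau_0}^\tau\big(\tfrac12\rho_{yy}(t,0)-\alpha\big)\,dt .$$
Then $\rho$ and its derivatives are bounded, and $\rho_y^2\le2(1-\alpha)(\gamma-\Gamma)$. For large $\mu$, define
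$$\psi=H(G-b),\qquad G=b^*(\tau)-\frac{\kappa+\rho}{\sqrt\mu},\qquad H(x)=\frac{\log(1+e^{\mu x})}{2\mu}.$$
Write $\lambda=H'(G-b)\in(0,\frac12)$. Then $H''=\mu\lambda(1-2\lambda)$, so $(\frac12+\lambda)H''\le\mu\lambda/2$. Substituting in (9),
$$\begin{aligned}\frac{\mathcal N[\psi]}\lambda&\ge G_\tau-\Gamma-\frac\mu2G_y^2-\big(\tfrac12+\lambda\big)G_{yy}+\sigma'\lambda G_y\\&\ge\alpha(\gamma-\Gamma)+\frac1{\sqrt\mu}\Big[-\kappa'-\rho_\tau+\big(\tfrac12+\lambda\big)\rho_{yy}-\sigma'\lambda\rho_y\Big].\end{aligned}$$
The bracket is bounded, and at $y=0$ it equals $\alpha+\lambda\rho_{yy}\ge\alpha$. It is therefore positive on a strip around $y=0$ whose width does not depend on $\mu$. Outside that strip, $\gamma-\Gamma$ is bounded below by a positive constant. So $\mathcal N[\psi]>0$ for all large $\mu$.

Compare $\Phi$ with $\psi$ on $\{\tau_0\le\tau<c,\ 0\le e\le e_0\}$, using (10) and $H(x)\ge x/2$.

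- At $\tau=\tau_0$, we have $\psi\ge e/2\ge\Phi$.
- At $e=e_0$, we have $\psi\ge(e_0-C/\sqrt\mu)/2\ge\Phi$ for large $\mu$.
- At $e=0$, we have $\Phi=0$.
- As $|y|\to\infty$, $\Phi\to0$ uniformly, by (5) and Lemma 2.4(d).

A positive maximum of $\Phi-\psi-\varepsilon'/(c-\tau)$ would thus be interior, contradicting the subsolution property. So $\Phi\le\psi$. With $\Lambda'=\kappa(c)+\rho(c,y_0)$, this gives
$$\Phi_\varepsilon\le\exp(\mu\varepsilon-\Lambda'\sqrt\mu).$$
Take $\sqrt\mu=\Lambda'/(2\varepsilon)$. Since $\Lambda'\to\Lambda$ as $\alpha,\tau_0\to0$,
$$\limsup_{\varepsilon\downarrow0}\ \varepsilon\log\Phi_\varepsilon\le-\Lambda^2/4. \tag{11}$$

*Step 3: the unused budget of the delta hedge.* Let
$$D=b^*(c)-A=\int_0^c(\gamma-\Gamma)(c-t,Y_t)\,dt .$$
We claim that
$$\log\mathbb Ee^{-\mu D}\sim-\Lambda\sqrt\mu\qquad(\mu\to\infty). \tag{12}$$

For the upper bound, Proposition 4.2 gives $\mathbb P(D<\varepsilon)\le C(\alpha\varepsilon)^{-6}\Phi_{(1+\alpha)\varepsilon}$ for each $\alpha>0$. By (11), for each $\Lambda''\in(0,\Lambda)$ there is $\varepsilon_0>0$ such that $\mathbb P(D<\varepsilon)\le e^{-\Lambda''^2/4\varepsilon}$ on $(0,\varepsilon_0]$. Therefore
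$$\mathbb Ee^{-\mu D}=\int_0^\infty\mu e^{-\mu\varepsilon}\,\mathbb P(D<\varepsilon)\,d\varepsilon\le\mu\varepsilon_0e^{-\Lambda''\sqrt\mu}+e^{-\mu\varepsilon_0}.$$

For the lower bound, give $Y$ a drift $a_t$ under a law $\mathbb Q$. Girsanov's theorem and Jensen's inequality yield
$$-\log\mathbb Ee^{-\mu D}\le\mathbb E_{\mathbb Q}\int_0^c\Big(\mu(\gamma-\Gamma)(c-t,Y_t)+\frac{a_t^2}2\Big)dt .$$
We choose the drift in three phases and bound the cost of each.

*(i) Move to the peak.* There is a $C^1$ path $x:[0,T]\to\mathbb R$ from $y_0$ to $0$ with
$$\int_0^T\Big(\frac{\dot x^2}2+(\gamma-\Gamma)(c,x)\Big)dt\le\rho^0(c,y_0)+\alpha .$$
Indeed, travel at speed $\sqrt{2(\gamma-\Gamma)+\alpha'}$ with $\alpha'$ small. Until time $t_1=T/\sqrt\mu$, use $a_t=\sqrt\mu\,\dot x(\sqrt\mu\,t)$. By uniform continuity, the cost is at most $\sqrt\mu\,(\rho^0(c,y_0)+\alpha+o(1))$. Also $\mathbb E_{\mathbb Q}Y_{t_1}^2=t_1$.

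*(ii) Stay near the peak.* Until time $c-\mu^{-3/2}$, use $a_t=-\sqrt\mu\,\omega Y_t$, where $\omega=\omega(c-t)$. The second moment $m(t)=\mathbb E_{\mathbb Q}Y_t^2$ satisfies $\dot m=1-2\sqrt\mu\,\omega m$. The cost is at most
$$\mathcal C:=\mu\int\omega^2m\,dt=\frac{\sqrt\mu}2\int\omega(1-\dot m)\,dt\le\frac{\sqrt\mu}2\Big(\int_0^c\omega+o(1)+\int\dot\omega\,m\,dt\Big).$$
Since $\omega$ is a constant multiple of $(c-t)^{-3/4}$, we have $\dot\omega\le C\mu^{3/8}\omega^2$ in this phase. The last term thus contributes at most $C\mu^{-1/8}\mathcal C$. Hence $\mathcal C\le(1+o(1))\frac{\sqrt\mu}2\int_0^c\omega$.

*(iii) Use no drift.* The remaining cost is at most $\mu\,b^*(\mu^{-3/2})=O(\mu^{1/4})$.

Adding the three costs and letting $\alpha\downarrow0$ proves (12).

*Step 4: conclusion.* De Bruijn's Tauberian theorem (Bingham et al., 1987, Theorem 4.12.9) states that, for a nonnegative random variable $D$, relation (12) is equivalent to
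$$\log\mathbb P(D<\varepsilon)\sim-\frac{\Lambda^2}{4\varepsilon}\qquad(\varepsilon\downarrow0).$$
Proposition 4.2 gives $\Phi_\varepsilon\ge C^{-1}(\alpha\varepsilon)^6\,\mathbb P(D<(1-\alpha)\varepsilon)$. Letting $\varepsilon\downarrow0$ and then $\alpha\downarrow0$ yields the lower bound matching (11). ∎

### B.5. Regret (Theorems 5.1 and 5.2)

By linearization, it suffices to consider linear losses $x\mapsto-\langle\xi_m,x\rangle$ with $\|\xi_m\|\le1$. The regret is then $\|\sum_m\xi_m\|-\sum_m\langle\xi_m,x_m\rangle$. For $\eta>0$, put
$$H_\eta(y)=\max_{\|p\|\le1}\Big(\langle p,y\rangle+\frac{1-\|p\|^2}{2\eta}\Big).$$
This function dominates $\|y\|$, and its gradient is $\eta$-Lipschitz with values in the unit ball. Lazy gradient descent plays $x_m=\nabla H_\eta(\sum_{j<m}\xi_j)$. It moves at most $\eta n$ and has regret at most $H_\eta(0)+\eta n/2=1/(2\eta)+\eta n/2$. Hence, in every dimension,
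$$R_d(n,F)\le\Psi(\sqrt n,F). \tag{13}$$

*Proof of Theorem 5.1.* Take $h=\zeta=n^{-1/2}$ and $B=2$. The second-moment constraint is then vacuous. So $\sqrt n\,V_n^F(0)$ is the minimax regret against comparators in $[-1,1]$ for a learner allowed to play in $[-2,2]$.

The larger interval does not help, by a reduction of Cutkosky (2020). Given a strategy $\Delta$, play its projection $x_m$ onto $[-1,1]$. Feed the strategy $\tilde\xi_m=0$ if $|\Delta_m|>1$ and $\xi_m\Delta_m>0$, and $\tilde\xi_m=\xi_m$ otherwise. Then
$$(p-x_m)\xi_m\le(p-\Delta_m)\tilde\xi_m\quad\text{for all }|p|\le1,$$
and projection does not increase movement. Thus $R_1(n,F)=\sqrt n\,V_n^F(0)$.

For two experts, let $(1+x_m)/2$ be the probability of following the first, and let $\xi_m$ be the second expert's loss minus the first's. The expected regret is half the regret above. The expected number of switches is at least $\frac12\sum_{m\ge2}|x_m-x_{m-1}|$, with equality under maximal coupling. Therefore
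$$\tfrac12R_1(n,2F+1)\le E_2(n,F)\le\tfrac12R_1(n,2F).$$
The two limits and items 1 and 2 now follow from Theorems 3.1, 4.3 and 4.4, with $c=1$, $C_g=2$ and $u=0$.

The upper bound in item 3 is (13). For the lower bound, consider the $C^1$ function $w(\tau,s,b)=H_{b/\tau}(s)$, which is convex in $s$.

On $|s|<\tau/b$ it equals $bs^2/(2\tau)+\tau/(2b)$. There $w_b<0$ and $w_\tau=-w_bw_{ss}$. Elsewhere $w_\tau=w_b=0$, and any test function touching from above has $\varphi_{ss}\ge0$. So $w$ is a subsolution of (6).

If $\beta(\tau,\theta)<b$, then $\gamma(\tau+\theta)<b/\tau$. Hence $U(\tau+\theta,\cdot)-w$ is concave on $|s|\le\tau/b$. It is nonnegative on $|s|\ge\tau/b$, where $w=|s|$, and so it is nonnegative everywhere. Thus $w$ obeys (5). Lemma B.1 gives $r(b)\ge w(1,0,b)=1/(2b)$. ∎

*Proof of Theorem 5.2.* (a) The upper bound is (13). For the lower bound, put
$$f=\min(F,\sqrt n),\qquad v=1+2\lambda=n/f^2,\qquad q=\lceil\sqrt f\,\rceil .$$
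Note that $\lambda F=\lambda f$. Split the rounds into $q$ blocks of lengths $\ell_j\le2n/q$. In block $j$, choose a unit vector $e_j$ orthogonal to the sum of all vectors played in earlier blocks. Play $\pm e_j$, with signs given by an independent copy of the arithmetic adversary of Lemma 2.5 with $h=1$.

Apply that lemma in each block to $\Delta_m=\langle e_j,x_m\rangle$. The learner's expected gain is at most $\lambda f+2\lambda q$.

Let $Z_j$ be the sum of the signs in block $j$, and let $N_j$ be the increment of $M$ over that block. Then $|Z_j-N_j|\le2\lambda$. By orthogonality, the best comparator gains
$$\Big(\sum_jZ_j^2\Big)^{1/2}\ge\sqrt\Sigma-2\lambda\sqrt q,\qquad\Sigma:=\sum_jN_j^2 .$$
The steps of $M$ have conditional variance $v$ and size at most $v$. So $\mathbb E\Sigma=nv$, and the Burkholder–Rosenthal inequality gives $\mathbb EN_j^4\le C(\ell_j^2v^2+\ell_jv^3)$. By independence,
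$$\frac{\operatorname{Var}\Sigma}{(\mathbb E\Sigma)^2}\le C\Big(\frac1q+\frac1{f^2}\Big).$$
Hölder's inequality now gives
$$\mathbb E\sqrt\Sigma\ge(\mathbb E\Sigma)^{3/2}(\mathbb E\Sigma^2)^{-1/2}\ge\frac nf\big(1-Cf^{-1/2}\big).$$
Since $\lambda q\le(n/f)f^{-1/2}$, the expected regret is at least $n/f-\lambda f-C(n/f)f^{-1/2}$. Finally, $n/f-\lambda f=\Psi(\sqrt n,F)\ge n/(2f)$.

(b) Exponential weights with rate $\eta$ has regret at most $(\log N)/\eta+\eta n/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Consider the interpolation $p_t\propto p\,e^{-t\ell}$, $0\le t\le\eta$, of one update. Its total-variation speed is
$$\tfrac12\,\mathbb E_{p_t}\big|\ell-\mathbb E_{p_t}\ell\big|\le\tfrac14 .$$
With maximally coupled draws, the expected number of switches is therefore at most $x=\eta n/4$. The regret is at most $n\log N/(4x)+x/2$. Optimizing over $x\le F$ proves the upper bound.

For the lower bound, give expert $i$ the losses $(1-\xi_m^i)/2$, where the $\xi^i$ are independent arithmetic adversaries from Lemma 2.5 with $h=1$. On every loss sequence, the learner's marginal laws $p_m$ satisfy $\sum_{m\ge2}\|p_m-p_{m-1}\|_1\le2F$. Summing the summation-by-parts identity of Lemma 2.5 over the experts gives
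$$\mathbb E\sum_m\tfrac12\langle p_m,\xi_m\rangle\le\lambda F+\lambda .$$
The martingale central limit theorem and uniform integrability give
$$\mathbb E\max_i\sum_m\tfrac12\xi_m^i=\tfrac12\sqrt{n(1+2\lambda)}\,\big(m_N+o(1)\big).$$
Subtract, divide by $\sqrt n$, and optimize over $\lambda$. The final assertion follows from $m_N\sim\sqrt{2\log N}$ and the inequality $\Psi(R',b)\ge(R'/R)^2\,\Psi(R,b)$ for $R'\le R$. ∎
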